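\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\ropt}{r^{\mathrm{opt}}}
\newcommand{\tr}{\mathrm{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Relaxation Times and Achievable Performance in Closed Processor-Sharing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the relaxation time of closed multiclass networks of processor-sharing stations whose capacities do not decrease with the queue length. With $n$ customers, it is at most $\frac{\e}{2}n(n+1)$ times the largest relaxation time of a customer that is alone in the network. This holds for any number of stations and classes, any routing and any phase-type service requirements. The order $n^2$ is optimal, and the bound extends to stations that pool a polymatroid capacity under balanced fairness. In networks without pooling, $n^2$ can be replaced by $n$ plus the sensitivity of the mean queue lengths to the station speeds, up to a logarithmic factor. As an application, we show that a distributed online algorithm approximately attains every vector of mean queue lengths that is achievable within a given range of speeds. The time needed is polynomial in the numbers of customers and stations, the single-customer relaxation time, the inverse accuracy, and the logarithms of the speed range and of the smallest steady-state probability.
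\end{abstract}

\section{Introduction}

Closed product-form networks are standard models for computer systems, manufacturing systems and communication networks with window flow control \cite{BCMP,Kelly}. Their steady-state distribution is explicit, even when every customer has its own route and its own service requirements. Much less is known about the time that such a network needs to reach its steady state.

This time matters to an operator who tunes a network by observing it. Sanders, Borst and van Leeuwaarden \cite{SBL} identified the performance targets that can be achieved in a finite product-form network, and gave an online algorithm that finds the required parameters. Their estimate of the mixing time grows with the number of states, and exponentially with the size of the parameters. It leads to restrictive conditions on the step sizes and observation periods, and they ask how mixing times affect the convergence of the algorithm. No general polynomial guarantee can be expected. In CSMA networks, for instance, fast mixing holds on a fraction of the achievable region \cite{JLNSW}, while computing the parameters on the whole region is hard \cite{BGS}.

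In this paper, we show that closed processor-sharing networks have no such obstruction, provided that the capacity of a station does not decrease when a customer joins it. Let $t_1$ be the largest relaxation time of a customer that has the network to itself. We prove that the relaxation time with $n$ customers is at most $\frac{\e}{2}n(n+1)t_1$. The numbers of stations and classes do not enter, and the routing and the station speeds enter only through $t_1$. Two identical stations attain the bound up to a factor smaller than $7$. The bound also holds when stations share a polymatroid capacity region under balanced fairness.

We then relate relaxation to performance, for networks in which stations do not share capacity. The covariance matrix of the queue lengths measures how the mean queue lengths respond to the station speeds, and it is the Hessian of the function that the online algorithm minimizes. We show that $n^2$ can be replaced by $n$ plus the norm of this matrix, up to a logarithmic factor, and that the same norm gives a lower bound. If no customer is served faster than it would be alone, the term $n$ can in turn be replaced by the largest mean queue length when we only ask for the decay of correlations between bounded observables.

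Using the first bound, we analyze the algorithm of \cite{SBL}. When speeds are bounded from below, it converges on the whole achievable region under simple summability conditions. When speeds are also bounded from above, we obtain a finite-time guarantee in which the number of states is replaced by $n$, the number of stations and the logarithm of the smallest steady-state probability.

In related work, single-class networks have been studied under the name of zero-range processes. Morris \cite{Morris} determined the order of the spectral gap for identical single-server stations on the complete graph and the torus. Uniformly increasing service rates are treated in \cite{BCDP,CDP}, and Hermon and Salez \cite{HS} reduced general routing to routing that ignores the current station. Kijima and Matsui \cite{KM} sample from closed Jackson networks with a rapidly mixing chain that differs from the dynamics of the network. These results concern indistinguishable customers. We are not aware of a published polynomial bound on the relaxation time for class-dependent routing with arbitrary numbers of stations and classes.

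Our proofs build on several known ideas. We adapt the Bochner-type argument of \cite{BCDP} to distinguishable customers, which gives a discrete analogue of the Brascamp--Lieb inequality \cite{BL}. We combine it with the reduction of \cite{HS} and the perturbation argument of Holley and Stroock \cite{HolleyStroock}. The second bound uses the integral representation of product forms \cite{MM,Casale}, Gaussian localization \cite{Eldan,Klartag}, and Klartag's bound on the Poincar\'e constant of log-concave measures \cite{Klartag}.

The paper has two parts. The first concerns the relaxation time. We introduce the model in \S\ref{sec:model}, state the bounds in \S\ref{sec:bounds} and illustrate them in \S\ref{sec:examples}. The proofs follow in \S\ref{sec:proof1} and \S\ref{sec:proof2}. The second part concerns the online algorithm, which we recall in \S\ref{sec:description}. Its guarantees are stated in \S\ref{sec:conditions} and proved in \S\ref{sec:proof3}.

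\section{Relaxation time}

We write $|v|$ for the Euclidean norm of a vector and $\|M\|$ for the operator norm of a matrix. The notation $M\succeq M'$ means that $M-M'$ is positive semidefinite. Total variation distance, with values in $[0,1]$, is denoted by $d_{\mathrm{TV}}$. The letter $C$ stands for a universal constant whose value may change from line to line.

\subsection{Model description}
\label{sec:model}

Consider a network with $n\ge1$ customers and $d\ge2$ stations. Customer $c$ has a finite set $S_c$ of local states, and each $y\in S_c$ is located at a station $s(y)$. A local state may record the class of the customer, its position on its route and its phase of service. When served at unit rate, customer $c$ moves according to an irreducible generator $Q_c$ on $S_c$ with stationary distribution $\theta_c$. The generators may all be different, and they need not be reversible.

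The state of the network is $x\in\Omega=S_1\times\dots\times S_n$. Let $k_i(x)$ be the number of customers at station $i$, and let $k=(k_1,\dots,k_d)$. Service rates are specified by a positive balance function $w$ of the queue lengths. We write $w(x)$ for its value at $k(x)$, and $w(x-c)$ and $w(x-c-c')$ for its values after one or two customers are removed. Customer $c$ is served at rate
\begin{equation}
g_c(x)=w(x-c)/w(x),
\end{equation}
so it moves from $x_c$ to $y$ at rate $g_c(x)Q_c(x_c,y)$. With $\theta(x)=\prod_c\theta_c(x_c)$, the steady-state distribution is
\begin{equation}
\pi(x)=\theta(x)w(x)/Z .
\label{eq:pi}
\end{equation}
This follows by partial balance from the identity
\begin{equation}
\pi(x)g_c(x)=\theta(x)w(x-c)/Z ,
\label{eq:arrival}
\end{equation}
in which $w(x-c)$ does not depend on $x_c$.

We assume that the stations are partitioned into centres, that $w$ is a product with one factor for each centre, and that each centre is of one of the following two kinds.

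A \emph{load-dependent station} has capacities $1=\phi(1)\le\phi(2)\le\cdots$. When $j$ customers are present, its factor is
\begin{equation}
\prod_{l=1}^{j}\frac{l}{\phi(l)} ,
\label{eq:station}
\end{equation}
so each of them is served at rate $\phi(j)/j$. The function $\phi$ may depend on the station. The choices $\phi(j)=1$, $\min\{j,b\}$ and $j$ give one, $b$ and infinitely many servers.

A \emph{pool} is a set $I$ of stations with a common capacity region $\cC\subset[0,1]^I$ that is compact, convex, closed under decreasing coordinates, and contains the unit vectors. If $S$ is the set of customers in the pool, its factor is
\begin{equation}
\int_{[0,\infty)^S}\e^{-h(y)}\,dy,
\quad
h(y)=\max_{\sigma\in\cC}\sum_{i\in I}\sigma_i\max_{c\text{ at }i}y_c .
\label{eq:pool}
\end{equation}
An empty maximum is $0$, and an empty pool has factor $1$. We show in \S\ref{sec:examples} that the resulting rates are feasible, and that they are those of balanced fairness if $\cC$ is a polymatroid. In both kinds of centre, the normalization only fixes the unit of work: a lone customer is served at rate $1$.

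Let $L$ be the generator of the network process $X(t)$, let $P_t=\e^{tL}$, and let $\cE(F)=-\E_\pi[F\,LF]$. The \emph{relaxation time} $\trel$ is the smallest constant such that
\begin{equation}
\Var_\pi F\le\trel\,\cE(F)\quad\text{for all }F:\Omega\to\R .
\label{eq:poincare}
\end{equation}
For a reversible process this is the inverse of the spectral gap. With or without reversibility, $\frac{d}{dt}\Var_\pi(P_tF)=-2\cE(P_tF)$. Hence $\Var_\pi(P_tF)\le\e^{-2t/\trel}\Var_\pi F$ and
\begin{equation}
d_{\mathrm{TV}}(P_t(x,\cdot),\pi)\le\pi(x)^{-1/2}\e^{-t/\trel}.
\label{eq:tv}
\end{equation}
We denote by $t_1$ the largest of the relaxation times of $Q_1,\dots,Q_n$, defined in the same way.

Finally, an operator may run station $i$ at speed $\e^{r_i}$. This multiplies row $y$ of each $Q_c$ by $\e^{r_{s(y)}}$, and gives another network of the same type, with steady-state distribution $\pi_r(x)\propto\pi(x)\e^{-r\cdot k(x)}$. The performance measure is the vector $m(r)=\E_{\pi_r}k$ of mean queue lengths, whose Jacobian is $-\Cov_{\pi_r}k$. Until \S\ref{sec:algorithm} we absorb the speeds into the generators and write $m=\E_\pi k$.

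\subsection{Bounds on the relaxation time}
\label{sec:bounds}

Our first result holds for every network of \S\ref{sec:model}.

\begin{theorem}
\label{thm:universal}
Every closed network of load-dependent stations with nondecreasing capacities and of pools satisfies
\[
\trel\le\frac{\e}{2}\,n(n+1)\,t_1 .
\]
\end{theorem}

The second result is expressed in terms of the performance and its sensitivity to the speeds. Define
\begin{equation}
H=1+\max_i m_i+\|\Cov_\pi k\| .
\end{equation}

\begin{theorem}
\label{thm:sensitivity}
Suppose that every centre is a load-dependent station with nondecreasing capacities.
\begin{itemize}
\item[\textnormal{(i)}] We have $\trel\le C\,(n+H\ln d)\,t_1$.
\item[\textnormal{(ii)}] Suppose also that $\phi(j)\le j$ for all $j$ and all stations. Then for all $F:\Omega\to[0,1]$ and $\delta\in(0,1)$, we have $\Var_\pi(P_tF)\le\delta$ whenever
\[
t\ge C\,H\,t_1\ln^2(nd/\delta).
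\]
\end{itemize}
\end{theorem}

The covariance term is necessary. Let $\nu$ be the largest steady-state rate at which customers move from one station to the other stations, and assume that $\nu>0$.

\begin{proposition}
\label{prop:lower}
We have $\trel\ge\|\Cov_\pi k\|/(2\nu)$.
\end{proposition}

\begin{proof}
Let $\nu_{ij}$ be the steady-state flow from station $i$ to station $j\ne i$. Inflow equals outflow at every station, so
$\cE(v\cdot k)=\frac12\sum_{i\ne j}\nu_{ij}(v_i-v_j)^2\le2\nu|v|^2$.
Apply \eqref{eq:poincare} with $v$ a leading eigenvector of $\Cov_\pi k$.
\end{proof}

Thus, when $\nu t_1$ is bounded and $\|\Cov_\pi k\|\ge n$, Theorem~\ref{thm:sensitivity} determines $\trel$ up to a factor of order $\ln d$.

\subsection{Examples}
\label{sec:examples}

\subsubsection{Two stations}

Let all customers alternate between two single-server stations, with exponential service requirements of mean $1$. Then $t_1=1/2$, and $k_1$ is a random walk on $\{0,\dots,n\}$ with spectral gap $2-2\cos(\pi/(n+1))$. Therefore
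\[
\trel\ge\frac{2}{\pi^2}(n+1)^2\,t_1 ,
\]
and Theorem~\ref{thm:universal} is sharp up to the factor $\e\pi^2/4<7$.

The monotonicity of $\phi$ cannot be dropped. Let $n$ be even, fix $q<1$, and change the capacity of both stations to $\phi(j)=q$ for $j>n/2$. The probability that $k_1=j$ is then proportional to $q^{-|j-n/2|}$. Taking for $F$ the indicator of $\{k_1>n/2\}$ shows that $\trel$ grows exponentially in $n$.

\subsubsection{Closed Jackson network}

Let the customers be identical, with the stations as local states. The queue length process is then the same under processor sharing as under first-come-first-served. For single servers, this is the closed Jackson network of \cite{SBL}.

In steady state, $k$ is distributed as a vector of independent log-concave variables conditioned on their sum, so its coordinates are negatively correlated \cite{JP}. The rows of $\Cov_\pi k$ sum to zero, and hence $\|\Cov_\pi k\|\le2\max_i\Var_\pi k_i$. By \eqref{eq:tail} below,
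\[
H\le3\bigl(1+\max_im_i\bigr)^2 .
\]
Suppose that $\phi(j)\le j$ and that the network has been tuned to a target $m=\gamma$. By Theorem~\ref{thm:sensitivity}(ii), correlations then decay in time $(1+\max_i\gamma_i)^2t_1$, up to logarithmic factors, for any routing. In the symmetric single-server case, Morris \cite{Morris} obtained this order for $\trel$ itself and without logarithms.

\subsubsection{Multiclass network}

The model contains all closed BCMP networks \cite{BCMP} of processor-sharing and infinite-server stations with phase-type service requirements. It does not contain multiclass stations that serve customers according to their order of arrival.

With many classes, the bound on $H$ from the previous example fails. Place an even number $d$ of single-server stations on a ring. For each $i$, let $\ell$ customers alternate between stations $i$ and $i+1$, with exponential service requirements of mean $1$. Then $t_1=1/2$, $\nu\le1$ and $m_i=\ell$. The vector $U$ of Lemma~\ref{lem:logconcave} below has density proportional to
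\[
\prod_i(y_i+y_{i+1})^{\ell}\,\e^{-(y_i+y_{i+1})/2}.
\]
Let $\ell\to\infty$. Then $(U_i+U_{i+1})/\ell\to2$ and $(U-k)/\ell\to0$ in probability. Given these sums, $U$ is uniform on a segment with direction $(1,-1,1,-1,\dots)$. Hence $k/\ell$ converges in distribution to $(B,2-B,B,\dots)$, with $B$ uniform on $[0,2]$. Proposition~\ref{prop:lower} gives $\trel\ge(\frac16-o(1))\,d\ell^2$. The queues thus fluctuate together, which slows down the network by a factor of order $d$.

\subsubsection{Shared capacity and balanced fairness}

Consider a pool, and let $Y$ have density proportional to $\e^{-h}$ on $[0,\infty)^S$. Setting $y_c=0$ in $h$ removes customer $c$. Integrating $\partial_c\e^{-h}$ therefore gives
\[
g_c=\E[\partial_ch(Y)].
\]
On the orthant, $h$ is the support function of the set of customer rates whose station totals lie in $\cC$. Its gradient belongs to this convex set, so the rates $g_c$ are feasible.

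If $\cC$ is a polymatroid, then $\sum_c\partial_ch$ equals the rank of the set of occupied stations almost everywhere. So $\sum_cw(x-c)/w(x)$, summed over the customers in the pool, equals this rank. This is the recursion that determines balanced fairness on a polymatroid \cite{BP,SdV}. Both allocations commute with a rescaling of the coordinates, so our normalization of $\cC$ is no restriction. Theorem~\ref{thm:universal} thus covers balanced fairness in clusters where each job is processed in parallel by its compatible servers.

\subsection{Proof of Theorem~\ref{thm:universal}}
\label{sec:proof1}

The proof has three steps. We first eliminate the routing. We then bound the variance by means of a matrix $G$ that acts as a curvature. This matrix is singular at single-server stations, and in the last step we make it definite by adding a small amount of capacity.

For $F:\Omega\to\R$, let $D_cF$ be $F$ minus its average over $x_c\sim\theta_c$, with the other coordinates fixed. The operators $D_c$ are commuting orthogonal projections in $L^2(\theta)$.

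\begin{lemma}
\label{lem:routing}
For all $F$, $\sum_c\E_\pi[g_c(D_cF)^2]\le t_1\cE(F)$.
\end{lemma}

\begin{proof}
Let $x^{c,y}$ be the state $x$ with $x_c$ replaced by $y$. By \eqref{eq:arrival}, $2Z\cE(F)$ equals
\[
\sum_{c,x}\theta(x)w(x-c)\sum_{y\ne x_c}Q_c(x_c,y)\bigl(F(x^{c,y})-F(x)\bigr)^2 .
\]
Fix $c$ and all coordinates other than $x_c$, so that $w(x-c)$ is constant. Apply the inequality \eqref{eq:poincare} for $Q_c$, sum the results, and use \eqref{eq:arrival} again.
\end{proof}

Define the symmetric $n\times n$ matrix $G(x)$ by $G_{cc}=1$ and
\begin{equation}
G_{cc'}(x)=1-\frac{w(x)\,w(x-c-c')}{w(x-c)\,w(x-c')},\quad c\ne c' .
\label{eq:G}
\end{equation}

\begin{lemma}
\label{lem:BL}
Let $w$ be any positive balance function such that $G(x)$ is positive definite for all $x$, and define $\pi$ by \eqref{eq:pi}. Let $F:\Omega\to\R$ and $\xi:\Omega\to\R^n$ be such that, for each $c$, $F-\xi_c$ does not depend on $x_c$. Then
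\[
\Var_\pi F\le\E_\pi[\xi^\tr G^{-1}\xi].
\]
In particular, this holds for $\xi_c=D_cF$.
\end{lemma}

\begin{proof}
By \eqref{eq:arrival}, any two functions $\Psi,\Psi'$ satisfy
\begin{equation}
\E_\pi[\Psi'g_cD_c\Psi]=\E_\pi[g_c\,D_c\Psi'\,D_c\Psi].
\label{eq:parts}
\end{equation}
The operator $\sum_cg_cD_c$ is therefore self-adjoint in $L^2(\pi)$, and its kernel consists of the constants. So there is a function $\Psi$ with
\[
F-\E_\pi F=\sum_c\eta_c,\quad\text{where }\eta_c=g_cD_c\Psi .
\]
For $c\ne c'$, the factor $w(x-c-c')$ depends on neither $x_c$ nor $x_{c'}$. Since $D_c$ and $D_{c'}$ are commuting projections,
\begin{align*}
&Z\,\E_\pi[(1-G_{cc'})\eta_c\eta_{c'}]\\
&\quad=\sum_x\theta(x)w(x-c-c')\,D_c\Psi\,D_{c'}\Psi\\
&\quad=\sum_x\theta(x)w(x-c-c')\,(D_cD_{c'}\Psi)^2\ge0 .
\end{align*}
Summing over $c\ne c'$ gives
\[
\E_\pi[\eta^\tr G\eta]\le\E_\pi\Bigl[\Bigl(\sum_c\eta_c\Bigr)^2\Bigr]=\Var_\pi F .
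\]
Moreover, $\E_\pi[(F-\xi_c)\eta_c]=0$ by \eqref{eq:parts}. The Cauchy--Schwarz inequality now yields
\[
\Var_\pi F=\E_\pi[\xi^\tr\eta]
\le\bigl(\E_\pi[\xi^\tr G^{-1}\xi]\,\Var_\pi F\bigr)^{1/2},
\]
which proves the lemma.
\end{proof}

Because $w$ is a product over centres, $G(x)$ is block diagonal, with one block for each occupied centre. Consider a factor \eqref{eq:station} with any positive $\phi$, and suppose that $j$ customers are present. For $j=1$ the block equals $1$. For $j\ge2$ its off-diagonal entries equal $1-\lambda_\perp$, and its eigenvalues are
\begin{equation}
\lambda_\parallel=j\Bigl(1-\frac{\phi(j-1)}{\phi(j)}\Bigr),
\quad
\lambda_\perp=\frac{j}{j-1}\,\frac{\phi(j-1)}{\phi(j)} .
\label{eq:eig}
\end{equation}
The first belongs to the constant vectors and the second to their orthogonal complement.

Now fix $\varepsilon>0$. Define $w^\varepsilon$ by replacing $\phi(l)$ with $\phi(l)+\varepsilon l$ in \eqref{eq:station}, and $h(y)$ with $h(y)+\varepsilon\sum_cy_c$ in \eqref{eq:pool}. We mark the corresponding quantities with a superscript $\varepsilon$.

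\begin{lemma}
\label{lem:perturb}
For every $x\in\Omega$,
\begin{itemize}
\item[\textnormal{(i)}] $G^\varepsilon(x)\succeq\varepsilon\diag(1/g^\varepsilon_c(x))$,
\item[\textnormal{(ii)}] $w(x)\le\e^{\varepsilon n(n+1)/2}w^\varepsilon(x)$ and $w^\varepsilon(x-c)\le w(x-c)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) It suffices to treat one centre. At a load-dependent station with $j\ge2$ customers, \eqref{eq:eig} gives
\[
\lambda^\varepsilon_\parallel g^\varepsilon_c=\phi^\varepsilon(j)-\phi^\varepsilon(j-1),
\quad
\lambda^\varepsilon_\perp g^\varepsilon_c=\frac{\phi^\varepsilon(j-1)}{j-1}.
\]
Both are at least $\varepsilon$. For $j=1$ we have $g^\varepsilon_c=1+\varepsilon\ge\varepsilon$.

For a pool that contains the set $S$ of customers, let $W(A)$ be its perturbed factor when only the customers in $A\subset S$ are present. For $z\in[0,\infty)^S$, put
\[
\Phi(z)=\int_{\{y\ge-z\}}\exp\Bigl(-h(y^+)-\varepsilon\sum_cy_c\Bigr)dy ,
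\]
where $y^+$ is the coordinatewise positive part. Since $h$ is convex and nondecreasing, $h(y^+)$ is convex in $y$. The integrand, multiplied by the indicator of $\{y\ge-z\}$, is thus log-concave in $(y,z)$. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $\Phi$ is log-concave. Splitting the integral according to the set $A$ of negative coordinates gives
\[
\Phi(z)=\sum_{A\subset S}W(S\setminus A)\prod_{c\in A}\frac{\e^{\varepsilon z_c}-1}{\varepsilon}.
\]
This expression is smooth, so the Hessian of $-\ln\Phi$ at $z=0$ is positive semidefinite. Its diagonal entries are $(g^\varepsilon_c)^2-\varepsilon g^\varepsilon_c$ and its other entries are $g^\varepsilon_cg^\varepsilon_{c'}G^\varepsilon_{cc'}$. Dividing row and column $c$ by $g^\varepsilon_c$ proves (i).

(ii) The perturbation decreases every factor, which gives the second inequality. For the first, it suffices to show that the factor of a centre with $j$ customers is multiplied by at least $\e^{-\varepsilon j(j+1)/2}$. Indeed, the numbers $j(j+1)$ sum to at most $n(n+1)$.

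At a load-dependent station the multiplier is $\prod_{l\le j}(1+\varepsilon l/\phi(l))^{-1}$, and the claim follows from $\phi\ge1$.

In a pool the multiplier is $\E\exp(-\varepsilon\sum_cY_c)$, where $Y$ has density proportional to $\e^{-h}$. As $h$ is homogeneous of degree one, $Y$ is the product of a Gamma variable with mean $j+1$ and an independent uniform point of $\{y\ge0:h(y)\le1\}$. This set is closed under decreasing coordinates, and it lies in the unit cube because $h(y)\ge\max_cy_c$. Each coordinate of the uniform point thus has a nonincreasing density on $[0,1]$, and mean at most $1/2$. Hence $\E Y_c\le(j+1)/2$, and Jensen's inequality proves the claim.
\end{proof}

To finish, let $b=\E_{\pi^\varepsilon}F$ and $\kappa=\e^{\varepsilon n(n+1)/2}$. Apply Lemma~\ref{lem:BL} to $w^\varepsilon$ and use Lemma~\ref{lem:perturb} to obtain
\begin{align*}
Z\Var_\pi F&\le\kappa\sum_x\theta(x)w^\varepsilon(x)(F(x)-b)^2\\
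&\le\frac{\kappa}{\varepsilon}\sum_{c,x}\theta(x)w^\varepsilon(x-c)(D_cF(x))^2\\
&\le\frac{\kappa}{\varepsilon}\,Z\sum_c\E_\pi[g_c(D_cF)^2].
\end{align*}
Choose $\varepsilon=2/(n(n+1))$, so that $\kappa=\e$. Lemma~\ref{lem:routing} then gives Theorem~\ref{thm:universal}. \qed

\subsection{Proof of Theorem~\ref{thm:sensitivity}}
\label{sec:proof2}

We now obtain curvature by conditioning on a noisy observation of the queue lengths. The conditional distribution is again that of a network, with strictly increasing capacities. We control the variance that is lost in the conditioning by means of a log-concave vector.

Let $X\sim\pi$. Given $X$, let $U_1,\dots,U_d$ be independent, where $U_i$ has density $y^{k_i}\e^{-y}/k_i!$ on $(0,\infty)$.

\begin{lemma}
\label{lem:logconcave}
The vector $U$ has a log-concave density, and $\|\Cov U\|\le H$.
\end{lemma}

\begin{proof}
The density of $U$ is proportional to $p(y)\e^{-\sum_iy_i}$, where
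\[
p(y)=\sum_x\theta(x)\prod_i\frac{y_i^{k_i(x)}}{\phi_i(1)\cdots\phi_i(k_i(x))} .
\]
Given $U=y$, the distribution of $X$ has the form \eqref{eq:pi}, with capacities $j\phi_i(j)/y_i$ in \eqref{eq:station}. For these capacities, \eqref{eq:eig} gives $\lambda_\perp>0$ and
\[
\lambda_\parallel=j-(j-1)\frac{\phi_i(j-1)}{\phi_i(j)}\ge1 .
\]
Apply Lemma~\ref{lem:BL} with $F=v\cdot k$ and $\xi_c=v_{s(x_c)}$. The vector $\xi$ is constant on each block, so
\[
\Var(v\cdot k\mid U=y)\le\sum_iv_i^2\,\E[k_i\mid U=y].
\]
The matrix with entries $y_iy_l\,\partial_i\partial_l\ln p$ equals $\Cov(k\mid U=y)-\diag\E[k\mid U=y]$, and is therefore negative semidefinite. So $p$ is log-concave. The second claim follows from $\Cov U=\Cov_\pi k+\diag(1+m_i)$.
\end{proof}

A nonnegative log-concave variable with mean $\mu$ has variance at most $\mu^2$, and exceeds $K$ with probability at most $\e^{1-K/\mu}$. We apply these standard facts to $U_i$, which has mean $1+m_i$. Since $\Var k_i\le\Var U_i$ and $\Prob[U_i>k_i\mid X]\ge1/2$, we find
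\begin{equation}
\Var_\pi k_i\le(1+m_i)^2,\quad\Prob[k_i>K]\le2\e^{1-K/H}.
\label{eq:tail}
\end{equation}

The Poincar\'e constant $C_{\mathrm P}(U)$ is the smallest number such that $\Var f(U)\le C_{\mathrm P}(U)\,\E|\nabla f(U)|^2$ for all smooth $f$. Klartag \cite{Klartag} proved that every log-concave vector in $\R^d$, $d\ge2$, satisfies $C_{\mathrm P}(U)\le C\|\Cov U\|\ln d$. With $\beta=1/C_{\mathrm P}(U)$, we thus have
\begin{equation}
1/\beta\le CH\ln d .
\label{eq:klartag}
\end{equation}
Our observation is $V=U+\beta^{-1/2}N$, where $N$ is an independent standard normal vector. The next lemma is the usual variance estimate for Gaussian localization, as in \cite{Klartag}.

\begin{lemma}
\label{lem:conserve}
For all $F$, $\Var_\pi F\le3\,\E\Var(F(X)\mid V)$.
\end{lemma}

\begin{proof}
Let $f(v)=\E[F(X)\mid V=v]$. Differentiation gives $\nabla f(v)=\beta\Cov(F(X),U\mid V=v)$. The conditional density of $U$ is a log-concave function times $\e^{-\beta|y-v|^2/2}$, so $\|\Cov(U\mid V=v)\|\le1/\beta$ by the Brascamp--Lieb inequality \cite{BL}. The Cauchy--Schwarz inequality yields
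\[
|\nabla f(v)|^2\le\beta\Var(F(X)\mid V=v).
\]
Poincar\'e constants are subadditive for sums of independent vectors, so $C_{\mathrm P}(V)\le2/\beta$. Hence $\Var f(V)\le2\,\E\Var(F(X)\mid V)$, and the law of total variance completes the proof.
\end{proof}

Let $\chi_j$ be the density of $V_i$ given $k_i=j$. Define the functions $\rho_j=\chi_{j-1}/\chi_j$ for $j\ge1$, together with $\delta_1=1$ and $\delta_j=1-\rho_{j-1}/\rho_j$ for $j\ge2$. The following one-dimensional estimate is proved in the appendix.

\begin{lemma}
\label{lem:onedim}
For all $j\ge1$, we have $0<\delta_j\le1/j$ and
\[
\int_\R\frac{\chi_j(v)}{\delta_j(v)}\,dv\le Cj+\frac2\beta .
\]
\end{lemma}

Given $V=v$, the distribution of $X$ is proportional to $\pi(x)\prod_i\chi_{k_i(x)}(v_i)$. It has the form \eqref{eq:pi}, with capacities $\phi_i(j)\rho_j(v_i)$ in \eqref{eq:station}. Consider a station with $j\ge2$ customers, and let $g_c=\phi(j)/j$ be their rate in the original network. By \eqref{eq:eig}, the monotonicity of $\phi$ and Lemma~\ref{lem:onedim}, the eigenvalues for the new capacities satisfy
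\[
\lambda_\parallel\ge j\delta_j\ge\frac{\delta_j}{g_c},
\qquad
\lambda_\perp\ge\frac{\phi(j-1)}{\phi(j)}\ge\frac1{jg_c}\ge\frac{\delta_j}{g_c}.
\]
For $j=1$ the block equals $1=\delta_1/g_c$.

We apply Lemma~\ref{lem:BL} to this conditional distribution with $\xi_c=D_cF$, which does not depend on $v$. We then average over $V$ given $X$ using Lemma~\ref{lem:onedim}. Together with Lemma~\ref{lem:conserve} and \eqref{eq:klartag}, this gives
\begin{equation}
\Var_\pi F\le C\sum_c\E_\pi\bigl[(k_{s(x_c)}+H\ln d)\,g_c(D_cF)^2\bigr].
\label{eq:weighted}
\end{equation}
Part (i) follows from $k_i\le n$ and Lemma~\ref{lem:routing}.

In part (ii) we have $g_c\le1$ and $|D_cF|\le1$. Split \eqref{eq:weighted} according to whether some queue is longer than $K$. Lemma~\ref{lem:routing} and \eqref{eq:tail} give
\[
\Var_\pi F\le C(K+H\ln d)\,t_1\cE(F)+Cn^2d\,\e^{-K/H}.
\]
Take for $K$ a sufficiently large universal multiple of $H\ln(nd/\delta)$. Then
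\[
\Var_\pi F\le t_*\cE(F)+\delta/2,\quad t_*=CHt_1\ln(nd/\delta).
\]
This also applies to $P_tF$, which takes values in $[0,1]$. So $\psi(t)=\Var_\pi(P_tF)$ satisfies $\psi'\le-2(\psi-\delta/2)/t_*$, and $\psi(t)\le\delta/2+\e^{-2t/t_*}$. This proves part (ii). \qed

\section{Algorithm}
\label{sec:algorithm}

We now use Theorem~\ref{thm:universal} to study the search for speeds that achieve a target. Throughout this section the network may contain load-dependent stations and pools. The quantities $t_1$ and $\pi_{\min}=\min_x\pi(x)$ refer to the nominal speeds $r=0$, which are the lowest speeds available.

\subsection{Description}
\label{sec:description}

For a target $\gamma\in\R^d$, consider the convex function
\[
u(r)=\ln\E_\pi[\e^{-r\cdot k}]+\gamma\cdot r ,
\]
with gradient $\gamma-m(r)$ and Hessian $\Cov_{\pi_r}k$. The achievable region $\mathcal A$ is the relative interior of the convex hull of $\{k(x):x\in\Omega\}$. By \cite[Theorem~1]{SBL}, whose proof uses only the form of $\pi_r$, every $\gamma\in\mathcal A$ equals $m(r)$ for some $r\in\R^d$. Adding a constant to all coordinates of $r$ leaves $\pi_r$ unchanged, so we may take $r\ge0$.

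Let $\cR\subset[0,\infty)^d$ be a product of closed intervals. The algorithm of \cite{SBL} starts from any $R^{[0]}\in\cR$ and any state. During observation period $j$, of length $\tau^{[j]}$, the network runs with parameters $R^{[j-1]}$. Let $\hat K^{[j]}$ be the time average of $k(X(t))$ over this period. The parameters are then updated to
\begin{equation}
R^{[j]}=\bigl[R^{[j-1]}+a^{[j]}(\hat K^{[j]}-\gamma)\bigr]^{\cR},
\label{eq:alg}
\end{equation}
where $a^{[j]}>0$ is the step size and $[\,\cdot\,]^{\cR}$ is coordinatewise truncation. Each station uses only its own queue length and its own target.

\subsection{Conditions for convergence}
\label{sec:conditions}

For $b\ge0$, define
\[
T(b)=\frac{\e}{2}n(n+1)t_1\Bigl(1+\frac{nb+\ln(1/\pi_{\min})}{2}\Bigr).
\]

\begin{theorem}
\label{thm:algorithm}
Consider a network as in Theorem~\ref{thm:universal}.
\begin{itemize}
\item[\textnormal{(i)}] Let $\cR=[0,\infty)^d$ and $\gamma\in\mathcal A$. Suppose that
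\[
\sum_ja^{[j]}=\infty,\quad
\sum_j\Bigl((a^{[j]})^2+\frac{a^{[j]}}{\tau^{[j]}}\Bigr)<\infty .
\]
Then, with probability one, $R^{[j]}$ converges to a vector $r$ with $m(r)=\gamma$.
\item[\textnormal{(ii)}] Let $\cR=[0,b]^d$ with $b>0$, let $\gamma\in\R^d$, and let $\ropt$ minimize $u$ on $\cR$. Then $m(\ropt)=\gamma$ if and only if $\gamma\in m(\cR)$. For $\varepsilon\in(0,1)$, take $a^{[j]}=n^{-2}$ and
\[
\tau^{[j]}\ge\frac{8(nb+2)T(b)}{\varepsilon^2},
\qquad
J\ge\frac{2dn^2b^2}{\varepsilon^2}.
\]
Then $\bar R=J^{-1}\sum_{j=1}^JR^{[j]}$ satisfies
\[
\E\|m(\bar R)-m(\ropt)\|_1\le\varepsilon n .
\]
\end{itemize}
\end{theorem}

Part (i) covers the whole achievable region. Its conditions contain none of the exponential terms of \cite[Theorem~2]{SBL}, which concerns general reversible networks and $\cR=\R^d$.

In part (ii) we bound the speeds from above, since otherwise time could be saved by accelerating all stations. If $\phi(j)\le j$ at all load-dependent stations, then $1\le w\le n!$. In that case $\ln(1/\pi_{\min})\le n\ln(n/\theta_{\min})$, where $\theta_{\min}=\min_{c,y}\theta_c(y)$, and the total observation time can be taken to be at most
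\[
C\,d\,n^6(1+b)^4\,\varepsilon^{-4}\,t_1\ln(2n/\theta_{\min}).
\]
We have not optimized the exponents.

\subsection{Convergence proof}
\label{sec:proof3}

We begin with the error made in one observation period.

\begin{lemma}
\label{lem:error}
Run the network with parameters $r\in[0,b]^d$ for a time $\tau$, starting in any state. Let $\hat K$ be the time average of $k(X(t))$ and put $E=\hat K-m(r)$. Then for all $v\in\R^d$,
\[
|\E[v\cdot E]|\le\frac{2n\|v\|_\infty T(b)}{\tau},
\qquad
\E|E|^2\le\frac{4n^2T(b)}{\tau}.
\]
\end{lemma}

\begin{proof}
For a lone customer, the speeds replace the stationary weights $\theta_c(y)$ by the smaller weights $\theta_c(y)\e^{-r_{s(y)}}$, and leave the products of weights and transition rates unchanged. Since a variance is a minimum of weighted sums of squares, the relaxation time of the customer does not increase. Moreover, $\pi_r(x)\ge\e^{-nb}\pi_{\min}$. Theorem~\ref{thm:universal} and \eqref{eq:tv}, together with $d_{\mathrm{TV}}\le1$, give
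\[
\int_0^\infty d_{\mathrm{TV}}(P_t(x,\cdot),\pi_r)\,dt\le T(b).
\]
As $|v\cdot k|\le n\|v\|_\infty$, it follows that for every initial state,
\begin{equation}
\int_0^\infty\bigl|\E[v\cdot(k(X(t))-m(r))]\bigr|\,dt\le2n\|v\|_\infty T(b).
\label{eq:integrated}
\end{equation}
This proves the first bound. For the second, write $\E|E|^2$ as
\[
\frac{2}{\tau^2}\int_0^\tau\!\!\int_{t'}^\tau\E\bigl[(k(X(t'))-m(r))\cdot(k(X(t))-m(r))\bigr]dt\,dt' .
\]
Condition on $X(t')$ and apply \eqref{eq:integrated} with $v=k(X(t'))-m(r)$, for which $\|v\|_\infty\le n$.
\end{proof}

In what follows we abbreviate $R=R^{[j-1]}$, $R'=R^{[j]}$, $a=a^{[j]}$, $\tau=\tau^{[j]}$ and $E=\hat K^{[j]}-m(R)$. By \eqref{eq:alg}, $R'$ is the Euclidean projection of $R-a(\nabla u(R)-E)$ onto $\cR$. We denote by $\mathcal F$ the history up to the start of period $j$.

\subsubsection{Unbounded speeds}

Let $\mathcal S=\{r\ge0:m(r)=\gamma\}$. This set is nonempty and consists of the minimizers of $u$ on $\cR$. Fix $\ropt\in\mathcal S$. The projection is nonexpansive, $u$ is convex, and $|\hat K^{[j]}-\gamma|^2\le2n^2$. Therefore
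\begin{align*}
|R'-\ropt|^2\le{}&|R-\ropt|^2-2a\bigl(u(R)-u(\ropt)\bigr)\\
&+2a\,E\cdot(R-\ropt)+2n^2a^2 .
\end{align*}
Apply Lemma~\ref{lem:error} with $b=\|R\|_\infty$. Since $T$ is affine,
\[
\bigl|\E[E\cdot(R-\ropt)\mid\mathcal F]\bigr|\le\frac{c_1}{\tau}\bigl(1+|R-\ropt|^2\bigr),
\]
where $c_1$ depends only on the network and on $\ropt$. The almost-supermartingale theorem of Robbins and Siegmund \cite{RS} now shows that, with probability one, $|R^{[j]}-\ropt|$ converges and
\[
\sum_ja^{[j]}\bigl(u(R^{[j-1]})-u(\ropt)\bigr)<\infty .
\]
The convergence of the distances holds simultaneously on a countable dense subset of $\mathcal S$, and hence for every point of $\mathcal S$. The iterates are bounded and $\sum_ja^{[j]}=\infty$, so a subsequence converges to some $r\in\mathcal S$. Then $|R^{[j]}-r|\to0$, which proves part (i).

\subsubsection{Bounded speeds}

For $r\in\cR$, the relative entropy of $\pi_{\ropt}$ with respect to $\pi_r$ equals
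\[
u(r)-u(\ropt)-\nabla u(\ropt)\cdot(r-\ropt).
\]
The inner product is nonnegative by optimality. Pinsker's inequality and $\|k\|_1=n$ thus give
\begin{equation}
\|m(r)-m(\ropt)\|_1^2\le2n^2\bigl(u(r)-u(\ropt)\bigr).
\label{eq:pinsker}
\end{equation}
If $m(r)=\gamma$ for some $r\in\cR$, then $r$ minimizes $u$, and \eqref{eq:pinsker} gives $m(\ropt)=\gamma$. The converse is immediate.

The remainder follows the standard analysis of projected stochastic gradient steps \cite{Lan}. For any $v$, the range of $v\cdot k$ has length at most $\sqrt2\,n|v|$, so the Hessian of $u$ has norm at most $n^2/2$. By Taylor's theorem and convexity,
\[
u(R')-u(\ropt)\le\nabla u(R)\cdot(R'-\ropt)+\frac{n^2}{4}|R'-R|^2 .
\]
Since $R'$ is a projection and $a=n^{-2}$,
\begin{align*}
&(\nabla u(R)-E)\cdot(R'-\ropt)\\
&\quad\le\frac{n^2}{2}\bigl(|R-\ropt|^2-|R'-\ropt|^2-|R'-R|^2\bigr).
\end{align*}
Combine these with $E\cdot(R'-R)\le\frac{n^2}{4}|R'-R|^2+|E|^2/n^2$ to obtain
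\begin{align*}
u(R')-u(\ropt)\le{}&\frac{n^2}{2}\bigl(|R-\ropt|^2-|R'-\ropt|^2\bigr)\\
&+E\cdot(R-\ropt)+|E|^2/n^2 .
\end{align*}
By Lemma~\ref{lem:error}, the second line has conditional expectation at most $(2nb+4)T(b)/\tau\le\varepsilon^2/4$. Averaging over $j$ and using convexity gives
\[
\E[u(\bar R)]-u(\ropt)\le\frac{n^2db^2}{2J}+\frac{\varepsilon^2}{4}\le\frac{\varepsilon^2}{2}.
\]
Inequality \eqref{eq:pinsker} and Jensen's inequality complete the proof of Theorem~\ref{thm:algorithm}. \qed

\section{Conclusion}

We have shown that in closed processor-sharing networks with nondecreasing capacities, congestion increases the relaxation time by at most a factor of order $n^2$. The same holds under balanced fairness with polymatroid capacities. In networks without pools, the factor is further controlled by $n$ and by the sensitivity of the mean queue lengths to the speeds. Slow mixing therefore does not exclude any part of the achievable region from online tuning, as long as individual customers relax quickly.

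Several questions remain open. We do not know whether two identical single-server stations maximize $\trel/t_1$ exactly, or whether the term $n$ in Theorem~\ref{thm:sensitivity}(i) can be removed at the cost of logarithmic factors. Multiclass first-come-first-served stations need a different approach, because the order of the customers is then part of the state. It would also be useful to exploit Theorem~\ref{thm:sensitivity} within the algorithm, so that the observation periods depend on the target queue lengths and not on the population.

\appendix

\subsection{Proof of Lemma~\ref{lem:onedim}}

The case $j=1$ is immediate. Fix $v\in\R$, put $b=\beta v-1$, and for $j\ge0$ define
\[
I_j=\int_0^\infty y^j\e^{by-\beta y^2/2}\,dy .
\]
Then $\chi_j(v)$ equals $I_j/j!$ times a factor that does not depend on $j$. Let $\mu_j=I_{j+1}/I_j$ and $\sigma_j^2$ be the mean and variance of the log-concave density proportional to the integrand of $I_j$. For $j\ge1$,
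\begin{equation}
\sigma_{j-1}^2=\mu_{j-1}(\mu_j-\mu_{j-1})>0 .
\label{eq:a1}
\end{equation}
Integration by parts gives $jI_{j-1}+bI_j=\beta I_{j+1}$ for $j\ge1$, so
\begin{equation}
\rho_j=\frac{j}{\mu_{j-1}}=\beta\mu_j-b .
\label{eq:a2}
\end{equation}

\subsubsection{Bounding $\delta_j$}

For $j\ge2$, \eqref{eq:a1} and \eqref{eq:a2} give
\begin{equation}
\delta_j=\frac{\beta(\mu_j-\mu_{j-1})}{\rho_j}=\frac{\beta\sigma_{j-1}^2}{j}>0 .
\label{eq:a3}
\end{equation}
They also give
\begin{equation}
1-\delta_j=\frac{j-1}{j}\,\frac{\mu_{j-1}}{\mu_{j-2}}\ge\frac{j-1}{j},
\label{eq:a4}
\end{equation}
so that $\delta_j\le1/j$.

\subsubsection{Bounding the integral}

Let $j\ge2$. By \eqref{eq:a3} and \eqref{eq:a4} with $j+1$ in place of $j$, we have $\mu_j/\mu_{j-1}=(j+1-\beta\sigma_j^2)/j$. Substitution into \eqref{eq:a1} yields
\begin{equation}
\sigma_{j-1}^2=\frac{\mu_{j-1}^2}{j}\,(1-\beta\sigma_j^2).
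\label{eq:a5}
\end{equation}
By \eqref{eq:a2}, this reads $1=\beta\sigma_j^2+\rho_j^2\sigma_{j-1}^2/j$. Dividing by \eqref{eq:a3}, we find
\begin{equation}
\frac1{\delta_j}=j\,\frac{\sigma_j^2}{\sigma_{j-1}^2}+\frac{\rho_j^2}{\beta}.
\label{eq:a6}
\end{equation}

To bound the first term, let $Y$ have the density with index $j-1$, and write $\mu=\mu_{j-1}$ and $\sigma=\sigma_{j-1}$. The density with index $j$ is obtained by multiplying by $y/\mu$, so
\[
\sigma_j^2\le\E\Bigl[\frac{Y}{\mu}(Y-\mu)^2\Bigr]=\sigma^2+\frac{\E(Y-\mu)^3}{\mu}.
\]
Every log-concave variable satisfies $\E|Y-\mu|^3\le C\sigma^3$, and $\sigma\le\mu$ by \eqref{eq:a5}. Hence $\sigma_j^2\le C\sigma_{j-1}^2$.

For the second term, $\delta_j\le1/2$ implies $\rho_j\le2\rho_{j-1}$. Therefore
\[
\int_\R\chi_j\rho_j^2\,dv\le2\int_\R\chi_j\rho_j\rho_{j-1}\,dv=2\int_\R\chi_{j-2}\,dv=2 .
\]
Integrating \eqref{eq:a6} against $\chi_j$ completes the proof. \qed

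\end{document}
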